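# Market-Free Empirical Bayes Portfolios and the Order of the Past

Claude

*Autonomous unpublished manuscript*

**Abstract.** An empirical Bayes investor estimates the distribution of the next outcome and holds the log optimal portfolio for that estimate. We ask whether the estimate can be formed without knowing what the stocks pay. For a finite set of $M$ outcomes we give one estimate: the add-one empirical distribution, with past days weighted between $1$ and $1+\varepsilon$. In every market with strictly positive returns, its regret on every sequence is at most $\frac d2\ln n+c$, where $d$ is the dimension of the market and $c$ depends on the market and $\varepsilon$. In arbitrage-free markets this is minimax up to the constant. The weights use the order of the past, and for $M\ge3$ this cannot be avoided. An estimate that uses only the counts, and is minimax to first order for bets between two outcomes, has worst-case regret nearly $\frac{M-1}2\ln n$ in some market of two stocks. For bounded return ratios, a variant dispenses with the finite range at a cost of $O(\ln\ln n)$.

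## 1. INTRODUCTION

We study a forecaster who publishes a single estimate of the distribution of tomorrow's outcome, for use by investors whose stocks he does not know.

Each day produces an outcome $i\in\{1,\dots,M\}$. A *market* $X$ assigns to outcome $i$ a vector $a_i$ with $m$ strictly positive entries, the returns of $m$ stocks per unit invested. Different outcomes may receive the same vector. A portfolio $b$ is a probability vector in $\mathbb R^m$, and its *payoff vector* is $y=(b\cdot a_1,\dots,b\cdot a_M)$. The payoff vectors fill a polytope $Y$, whose dimension $d\le m-1$ we call the *dimension* of the market. The market is *arbitrage-free* if there are state prices $\pi_i>0$ with $\sum_i\pi_ia_{ij}=1$ for every stock $j$.

Let $i_1,i_2,\dots$ be an arbitrary sequence of outcomes and put $x_t=a_{i_t}$. Let $N(t)$ be the vector of counts after $t$ days, so that $p_t=N(t)/t$ is the empirical distribution. Write $|N|=\sum_iN_i$ and

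$$\Phi(N)=\max_{y\in Y}\sum_iN_i\ln y_i. \tag{1.1}$$

On the simplex, $\Phi$ is the Bayes envelope $W^*$ of Cover and Gluss [1]. For each distribution $q$ we fix a log optimal portfolio $b^*(q)$. The best constant portfolio in hindsight has log capital $\Phi(N(n))$, so the *regret* of portfolios $b_1,\dots,b_n$ is

$$R_n=\Phi(N(n))-\sum_{t=1}^n\ln b_t\cdot x_t. \tag{1.2}$$

Cover and Gluss obtain $R_n\le c\sqrt n$ with a rule of the form

$$b_{t+1}=b^*(\hat p_t). \tag{1.3}$$

They find $\hat p_t$ by projecting onto the envelope, so each market needs its own estimate. They close by suggesting that $p_t$ itself is an unsafe choice. This raises our question. *Is there one correction of $p_t$, independent of the market, with which (1.3) does as well as any strategy designed for the market?*

In an arbitrage-free market the standard to be met is $\frac d2\ln n+O(1)$. Theorem 1 meets it in all such markets at once, by giving slightly more weight to later days. Theorem 2 treats bounded returns of infinite range. Section 4 shows that $p_t$ can lose nearly $\frac{M-1}2\ln n$ when $d=1$. Theorem 3 shows that for $M\ge3$ no function of the counts, even a randomized one, meets the standard in all these markets.

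Mixtures of portfolios attain the optimal coefficient $(m-1)/2$ when the stocks are known [2–4]. Rules based on optimization are known to give logarithmic regret under various hypotheses, with larger coefficients [5–9]. Forecasting for an unknown loss is studied under the name U-calibration [10]. That literature gives optimal orders of growth for classes of losses [11–14], and comes within a factor $M\log n$ of minimax for every proper loss [15]. Several mixable losses are handled simultaneously in [16, 17]. We know of no earlier estimate that attains the sharp coefficient in every arbitrage-free market, and of no earlier proof that the counts are insufficient for this purpose. The failure of plug-in codes found in [18] has a different cause, since it occurs already for independent, identically distributed data.

The determinant argument below is that of [7]. The idea that forgetting can produce negative regret appears, in other forms, in [19, 20]. The lower bound $\frac d2\ln n$ is of a classical type [4, 21], and we prove it for completeness.

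## 2. PRELIMINARY PROPERTIES

Subscripts on $\Phi$ denote partial derivatives. The positive constants $c,C$ may change from line to line, and never depend on $n$, the sequence or the strategy.

For $N>0$ the maximizer $y(N)$ in (1.1) is unique. We call $N$ *regular* if $y(N)$ lies in the relative interior of $Y$.

**Lemma 1.** *The regular points form an open cone, which is nonempty in an arbitrage-free market. On this cone $\Phi$ is smooth, and*

$$\Phi_i=\ln y_i(N),\qquad \Phi_{ij}=s_i^T\Big(\sum_lN_ls_ls_l^T\Big)^{-1}s_j, \tag{2.1}$$

*where $s_i$ is the gradient of $\ln y_i$ at $y(N)$ in affine coordinates on $Y$. Hence $\sum_iN_i\Phi_{ij}=0$ and $\sum_iN_i\Phi_{ii}=d$.*

*Proof.* The Hessian of $\ln y_i$ is $-s_is_i^T$. Apply the implicit function theorem to $\sum_iN_is_i=0$. If $\pi$ is a vector of state prices and $b>0$, then $b$ is optimal at $N_i=\pi_i\,b\cdot a_i$, so this point is regular. ∎

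The next two lemmas do not need a finite range. Rescaling a market vector changes neither the regret nor the log optimal portfolios, so assume that all $x_s\in[1,K]^m$. Precede the sequence by finitely many fictitious days $s\le0$, with weights $w_s=1$, whose vectors span all the $x_t$. Give the real days weights $1=w_0\le w_1\le\dots\le2$. Let $B$ be a closed convex set of portfolios, and let $b_{t+1}$ maximize

$$U_t(b)=\sum_{s\le t}w_s\ln b\cdot x_s \tag{2.2}$$

over $B$. Fix a comparison portfolio $u\in B$ and define the nonnegative quantities

$$G_t=U_t(b_{t+1})-U_t(u),\qquad \delta_t=\frac{U_t(b_{t+1})-U_t(b_t)}{w_t},\qquad \gamma_t=\frac1{w_{t-1}}-\frac1{w_t}.$$

**Lemma 2.** *For every $n$,*

$$\sum_{t=1}^n\ln\frac{u\cdot x_t}{b_t\cdot x_t}\le G_0+\sum_{t=1}^n(\delta_t-\gamma_tG_{t-1}). \tag{2.3}$$

*Proof.* We have $G_t=G_{t-1}+w_t\delta_t+w_t\ln(b_t\cdot x_t/u\cdot x_t)$. The $t$th term on the left of (2.3) therefore equals

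$$\delta_t-\gamma_tG_{t-1}+G_{t-1}/w_{t-1}-G_t/w_t.$$

Sum over $t$ and use $G_n\ge0$. ∎

Let $V$ be the span of $B-B$, modulo the vectors orthogonal to all fictitious $x_s$, and let $d=\dim V$. Give $V$ the inner product with $|v|^2=\sum_{s\le0}(v\cdot x_s/u\cdot x_s)^2$. Define $g_s\in V$ by $\langle g_s,v\rangle=v\cdot x_s/u\cdot x_s$, and suppose $|g_s|\le r$ for all $s$. Put $H_t=\sum_{s\le t}w_sg_sg_s^T$, so that $H_0=I$, and let

$$\ell_t=w_t\langle g_t,H_t^{-1}g_t\rangle\le1,\qquad E_t(\Lambda)=w_t\big\langle g_t,\big[H_t^{-1}-(H_t+\Lambda I)^{-1}\big]g_t\big\rangle .$$

**Lemma 3.** *There is a constant $C$, depending only on $K$ and $r$, such that $\delta_t\le C\ell_t$, and such that*

$$\delta_t\le\left(\tfrac12+C\eta\right)\ell_t+CE_t(\Lambda) \tag{2.4}$$

*whenever $0<\eta\le1$ and $\Lambda\ge(1+G_{t-1})/\eta^2$. Moreover, for fixed $\Lambda>0$,*

$$\sum_{t=1}^n\ell_t\le d\ln(1+2r^2n),\qquad \sum_{t=1}^nE_t(\Lambda)\le d\ln(1+\Lambda). \tag{2.5}$$

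*Proof.* Write $z_s(b)=b\cdot x_s/u\cdot x_s\in[1/K,K]$ and $\|v\|_t^2=\langle v,H_tv\rangle$. The negative Hessian of $U_t$ at $b$ is

$$H_t(b)=\sum_{s\le t}w_sz_s(b)^{-2}g_sg_s^T\succeq K^{-2}H_t.$$

Let $v=b_{t+1}-b_t$. By optimality, the derivative of $U_{t-1}$ at $b_t$ in direction $v$ is at most zero. Taylor's theorem gives a point $\bar b$ between $b_t$ and $b_{t+1}$ with

$$w_t\delta_t\le w_t\langle g_t,v\rangle/z_t(b_t)-\tfrac12\langle v,H_t(\bar b)v\rangle .$$

Maximizing the right side over $v$ yields

$$\delta_t\le\frac{w_t\langle g_t,H_t(\bar b)^{-1}g_t\rangle}{2z_t(b_t)^2}\le\frac{K^4}2\ell_t. \tag{2.6}$$

Expanding $U_{t-1}$ and $U_t$ at their maximizers gives $\|b_t-u\|_{t-1}^2\le2K^2G_{t-1}$ and $\|b_{t+1}-b_t\|_t^2\le2K^2w_t\delta_t\le C$. Day $t$ adds at most $2K^2$ to the first of these squared norms. Thus, for $b=b_t$ and for $b=\bar b$,

$$\sum_{s\le t}w_s(z_s(b)-1)^2=\|b-u\|_t^2\le C(1+G_{t-1})\le C\eta^2\Lambda. \tag{2.7}$$

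Write $H=H_t$. Suppose first that $|z_t(b_t)-1|>\eta$. Since $z_t(b_t)-1=\langle g_t,b_t-u\rangle$, the Cauchy–Schwarz inequality and (2.7) give $\langle g_t,H^{-1}g_t\rangle\ge1/(C_1\Lambda)$ for a constant $C_1$. The eigenvalues of $H$ above $2r^2C_1\Lambda$ account for at most half of this quadratic form. Every other eigenvalue $\lambda$ satisfies $1/\lambda\le C[1/\lambda-1/(\lambda+\Lambda)]$. Hence $\ell_t\le CE_t(\Lambda)$, and (2.4) follows from (2.6).

Suppose next that $|z_t(b_t)-1|\le\eta$, so that $z_t(b_t)^{-2}\le1+C\eta$. Let

$$P=\sum_{s\le t:\ z_s(\bar b)>1+\eta}w_s\Big(1-\frac{(1+\eta)^2}{z_s(\bar b)^2}\Big)g_sg_s^T.$$

Then $(1+\eta)^2H_t(\bar b)\succeq H-P$ and $0\preceq P\preceq(1-K^{-2})H$. Apply the inequality $(1-x)^{-1}\le1+K^2x$, valid on $[0,1-K^{-2}]$, to $H^{-1/2}PH^{-1/2}$. This gives

$$H_t(\bar b)^{-1}\preceq(1+\eta)^2\big(H^{-1}+K^2H^{-1}PH^{-1}\big). \tag{2.8}$$

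By (2.7) the days entering $P$ have total weight at most $C\Lambda$, so $P\preceq C\Lambda I$. Split any $v$ into $v_1=\Lambda(H+\Lambda I)^{-1}v$ and $v_2=H(H+\Lambda I)^{-1}v$. Then

$$\langle v,Pv\rangle\le C\big(\langle v_1,Hv_1\rangle+\Lambda|v_2|^2\big)=C\langle v,\Lambda H(H+\Lambda I)^{-1}v\rangle .$$

Therefore $H^{-1}PH^{-1}\preceq C[H^{-1}-(H+\Lambda I)^{-1}]$. With (2.6) and (2.8), this proves (2.4).

Finally, the functions $\ln\lambda$ and $\ln[\lambda/(\lambda+\Lambda)]$ are concave, so their traces are concave functions of $H$. It follows that $\ell_t$ and $E_t(\Lambda)$ are at most the increments on day $t$ of $\ln\det H_t$ and of $\ln\det H_t-\ln\det(H_t+\Lambda I)$, respectively. Summing gives (2.5). ∎

We shall also use the boundedness of weighted least squares solutions.

**Lemma 4** (Stewart [22], Todd [23]). *If the real matrix $Z$ has full column rank, then $(Z^TDZ)^{-1}Z^TD$ is bounded as $D$ ranges over all positive diagonal matrices.*

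The last lemma produces the sequences for our lower bounds. A *current* is a smooth divergence-free vector field $J$ on $(0,\infty)^M$ that is homogeneous of degree $1-M$ and is supported in the cone over a compact subset of the open simplex. For $f$ homogeneous of degree $-M$, put

$$\mathcal I(f)=\int_{1\le|N|\le e}f\,dN .$$

The *flux* of $J$ is $\mu(J)=\mathcal I(J\cdot\nabla\ln|N|)$. For a lattice point $N$, let $\bar J_i(N)$ be the integral of $J_i$ over the common face of the unit cubes centered at $N$ and $N+e_i$. Then

$$\bar J_i(N)=J_i(N)+O(|N|^{-M}). \tag{2.9}$$

**Lemma 5.** *Let $J\ge0$ be a nonzero current supported in the regular cone of a market, and fix $t_0$ sufficiently large. There is a random outcome sequence on which every sequential strategy satisfies*

$$\mu(J)\,\mathbb ER_n\ge\tfrac12\,\mathcal I\Big(\sum_iJ_i\Phi_{ii}\Big)\ln n-C-\sum_{t_0\le|N|<n}\sum_i\bar J_i(N)\,\mathbb E_N[\ln y_i-\Phi_i(N)]. \tag{2.10}$$

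*Here $\mathbb E_N$ is expectation given that the counts reach $N$, and $y$ is the payoff vector then chosen. Terms with $\bar J_i(N)=0$ are omitted.*

*If $J=\chi^2N$, with $\chi\ge0$ smooth and homogeneous of degree $-M/2$, then for all $y\in Y$ and $t=|N|\ge t_0$,*

$$\sum_i\bar J_i(N)\,(\ln y_i-\Phi_i(N))\le-c\,t\chi(N)^2\,|y-y(N)|^2+Ct^{-M-1}. \tag{2.11}$$

*Proof.* Comparing sums with integrals, a smooth $f$ of degree $-M$ with support as above satisfies

$$\sum_{t_0\le|N|<n}f(N)=\mathcal I(f)\ln n+O(1). \tag{2.12}$$

Terms of order $|N|^{-M-1}$ have a bounded sum.

By the divergence theorem, $\bar J$ is a conserved flow on the lattice. Its total from level $|N|=t$ to level $t+1$ is therefore constant for $t\ge t_0$. By (2.9) and (2.12), applied to $\sum_iJ_i/|N|$, this total is $\mu(J)$. Hence there is a Markov chain of counts that, after day $t_0$, uses the edge $(N,N+e_i)$ with probability $\bar J_i(N)/\mu(J)$. Given $N$, the next outcome is independent of $y$. A step along this edge increases the regret by

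$$\Phi(N+e_i)-\Phi(N)-\ln y_i=\tfrac12\Phi_{ii}(N)+O(|N|^{-2})-[\ln y_i-\Phi_i(N)].$$

Taking expectations and using (2.12) gives (2.10).

For $J=\chi^2N$, the bound $\nabla\chi=O(t^{-M/2-1})$ sharpens (2.9) to

$$\bar J_i=\chi^2N_i+O(\chi t^{-M/2}+t^{-M-1}).$$

Let $\Delta=|y-y(N)|$, which is bounded. Strong concavity gives $\sum_iN_i(\ln y_i-\Phi_i)\le-ct\Delta^2$ near the support of $J$. The left side of (2.11) is thus at most $-ct\chi^2\Delta^2+C\chi t^{-M/2}\Delta+Ct^{-M-1}$. Completing the square gives (2.11). ∎

## 3. MARKET-FREE SEQUENTIAL BAYES PORTFOLIOS

Fix $0<\varepsilon\le1$. We define the weights and the estimate by

$$w_t=1+\varepsilon-\frac\varepsilon M\sum_{i=1}^M\frac1{\ln(e+N_i(t))},\qquad \hat p_t(i)\ \propto\ 1+\sum_{1\le s\le t:\ i_s=i}w_s. \tag{3.1}$$

The weights increase from $1$ and stay below $1+\varepsilon$. Neither the market nor the horizon enters (3.1).

**Theorem 1.** *In every market with strictly positive returns, the portfolios $b_{t+1}=b^*(\hat p_t)$ satisfy*

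$$R_n\le\frac d2\ln n+c \tag{3.2}$$

*for all sequences and all $n$, where $c$ depends only on the market and $\varepsilon$. For $n\ge3$ one may replace $c$ by $C\ln\ln n$, where $C$ depends only on $M$, $\varepsilon$ and the largest ratio $K$ of two returns on the same day.*

*If the market is arbitrage-free, then every sequential strategy, even one that knows the market and $n$, has $R_n\ge\frac d2\ln n-c'$ on some sequence, where $c'$ depends only on the market.*

*Remark.* Taking $\varepsilon=0$ gives Laplace's rule, for which the theorem fails when $M\ge3$, by Theorem 3. The role of the weights is visible in (2.3). When the current leader is well ahead of $u$, the term $\gamma_tG_{t-1}$ pays for the whole day. On the other days the leader is close enough to $u$ for a single determinant, evaluated at $u$, to account for the cost.

*Proof.* Apply Lemmas 2 and 3 with one fictitious day for each outcome, with $B$ the set of all portfolios, and with $u=b^*(p_n)$. Then $\dim V$ is the dimension of the market, $r=1$, and $G_0\le M\ln K$.

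Suppose that the outcome of day $t$ is occurring for the $k$th time. Then $H_t\succeq(k+1)g_tg_t^T$, so $\ell_t\le2/(k+1)$. From (3.1),

$$\gamma_t\ge\frac{w_t-w_{t-1}}4\ge\frac{\varepsilon}{4M(e+k)\ln^2(e+k)}.$$

By Lemma 3 there is a constant $C_0=C_0(M,K,\varepsilon)$ with $\delta_t\le C_0\gamma_t\ln^2(e+k)$. The $t$th summand in (2.3) can therefore be positive only if

$$G_{t-1}\le C_0\ln^2(e+k). \tag{3.3}$$

For the uniform bound, apply (2.4) on the days satisfying (3.3), with $\eta=1/\ln n$ and $\Lambda$ a sufficiently large constant times $\ln^4n$. By (2.5),

$$R_n\le G_0+\Big(\frac12+\frac C{\ln n}\Big)d\ln(1+2r^2n)+Cd\ln(1+\Lambda)\le\frac d2\ln n+C\ln\ln n. \tag{3.4}$$

For (3.2), apply (2.4) on the same days with $\eta=k^{-1/3}$ and $\Lambda=k^{2/3}(1+C_0\ln^2(e+k))$. Fix a basis of $V$, and let the $i$th row of $Z$ represent $v\mapsto v\cdot a_i$. Let $\hat N_i$ be the total weight of outcome $i$ through day $t$, and let $D_{ii}=\hat N_i/(u\cdot a_i)^2$. With $i=i_t$, the coordinates of $H_t^{-1}g_t$ are

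$$\frac{u\cdot a_i}{\hat N_i}\,(Z^TDZ)^{-1}Z^TDe_i .$$

Since $\hat N_i\ge k$ and all $u\cdot a_j\in[1,K]$, Lemma 4 gives $|H_t^{-1}g_t|\le C/k$, where $C$ now depends on the market. Hence $E_t(\Lambda)\le2\Lambda|H_t^{-1}g_t|^2\le C\Lambda/k^2$. On every day, then,

$$\delta_t-\gamma_tG_{t-1}\le\tfrac12\ell_t+Ck^{-4/3}\ln^2(e+k).$$

Each value of $k$ occurs at most $M$ times, so the last terms have a bounded sum. Now (2.3) and (2.5) give (3.2).

For the lower bound, take a nonzero current $J=\chi^2N$ supported in the regular cone. Lemma 1 gives $\mathcal I(\sum_iJ_i\Phi_{ii})=d\,\mu(J)$. By (2.11) the last sum in (2.10) is bounded above. Thus $\mathbb ER_n\ge\frac d2\ln n-c'$. ∎

The finite range can be dropped when the forecaster observes the returns of $m\ge2$ stocks. Rescale each $x_t$ so that its least entry is $1$. Use the $m$ fictitious vectors $(1,\dots,1)+e_j$, and put

$$A_t=\sum_{s\le t}x_sx_s^T,\qquad w_t=2-\frac1{1+\ln(\det A_t/\det A_0)}. \tag{3.5}$$

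Let $\hat F_t$ give each $x_s$ with $s\le t$ a mass proportional to $w_s$. This one estimate serves investors confined to any subset of the stocks, or to any collection of funds.

**Theorem 2.** *Suppose that all $x_t\in[1,K]^m$, where $K\ge2$ need not be known. Let $B$ be any closed convex set of portfolios, of dimension $d$, and let $b_{t+1}$ be log optimal in $B$ for $\hat F_t$. Then for $n\ge3$,*

$$\max_{u\in B}\sum_{t=1}^n\ln\frac{u\cdot x_t}{b_t\cdot x_t}\le\frac d2\ln n+C(m,K)\ln\ln n. \tag{3.6}$$

*Proof.* The fictitious days give $|v_j|\le2|v|$ for $v\in V$, so we may take $r=2mK$. Also $G_0\le m\ln2$. We have

$$\ell_t=w_t\max_{v\in V,\ v\ne0}\frac{\langle g_t,v\rangle^2}{\langle v,H_tv\rangle}\le2K^2x_t^TA_t^{-1}x_t\le2K^2\ln\frac{\det A_t}{\det A_{t-1}}.$$

Since $\ln(\det A_n/\det A_0)\le C\ln n$, (3.5) gives $\gamma_t\ge\ell_t/(C\ln^2n)$ for $t\le n$. A summand in (2.3) is therefore positive only if $G_{t-1}\le C\ln^2n$, and the calculation (3.4) applies. ∎

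## 4. EXAMPLE

We now examine the uncorrected rule $b_{t+1}=b^*(p_t)$. In every market it satisfies

$$R_n\le\frac{M-1}2\ln n+C(M,K). \tag{4.1}$$

To see this, let $y$ and $y'$ be the payoff vectors chosen for $p_{t-1}$ and $p_t$. Day $t$ adds $t\sum_ip_t(i)\ln(y_i'/y_i)$ to the regret. On a first occurrence of an outcome this is at most $\ln K$. Otherwise, suppose that the outcome has occurred $k\ge1$ times before. Optimality gives $\sum_ip_{t-1}(i)y_i'/y_i\le1$. As in [24], Jensen's inequality then bounds the increment by

$$t\sum_ip_t(i)\ln\frac{p_t(i)}{p_{t-1}(i)}=(k+1)\ln\frac{k+1}k-t\ln\frac t{t-1}\le\frac1{2k}-\frac1{2t}.$$

Summing gives (4.1). In particular, $p_t$ is already minimax up to a constant in the two-outcome example of [1].

With more outcomes, the coefficient in (4.1) is approached by markets of only two stocks. The construction visits several scales in turn, as does the lower bound for the log-barrier rule in [20].

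Put $h=M-1$ and number the outcomes $0,\dots,h$. For an integer $Q>4h$, the *lottery market* $X^0$ consists of cash and one stock, with

$$a_0=(1,\tfrac12),\qquad a_j=(1,\,1+Q^j),\quad 1\le j\le h. \tag{4.2}$$

It is arbitrage-free and has dimension 1. Let $\theta$ be the proportion held in the stock, and put $c_j=Q^{-j}$. An interior optimum solves

$$\sum_{j=1}^h\frac{N_j}{\theta+c_j}=\frac{N_0}{2-\theta}. \tag{4.3}$$

A point is regular exactly when the left side exceeds the right at $\theta=0$ and is smaller at $\theta=1$. The regular cone is therefore convex.

Start from $N^\circ=(2h-1,c_1,\dots,c_h)$. Increase $N_h$ continuously to $Q$ times its value, then do the same to $N_{h-1}$, and so on down to $N_0$. This cycle ends at $QN^\circ$. Substituting $\theta=0$ and $\theta=1$ in (4.3) shows that all its points are regular.

Consider the stage in which $N_i=\lambda c_i$ is growing, with $i\ge1$ and $4h\le\lambda\le Q$. The right side of (4.3) lies between $h-\frac12$ and $2h$. The terms with $j<i$ total at most $h-1$, and $\sum_{j>i}N_j\le2c_i$. It follows that

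$$c_i\le\theta\le6\lambda c_i .$$

Put $I_j=N_j/(\theta+c_j)^2$ for $j\ge1$, and $I_0=N_0/(2-\theta)^2$. The bounds on $\theta$ give $I_i\ge\lambda c_i/(4\theta^2)$ and $I_i\ge Q^i/(49\lambda)$. Meanwhile $\sum_{j>i}I_j\le2c_i/\theta^2$ and $\sum_{j<i}I_j\le3hQ^{i-1}$. By (2.1),

$$N_i\Phi_{ii}=\frac{I_i}{\sum_jI_j}\ge1-\frac8\lambda-\frac{147h\lambda}Q .$$

Integrate against $d\lambda/\lambda$ over the $h$ stages, and use $\Phi_{ii}\ge0$ on the rest of the cycle. We obtain

$$\frac1{\ln Q}\int_{\text{cycle}}\sum_i\Phi_{ii}\,dN_i\ge M-1-\frac{C(M)}{\ln Q}. \tag{4.4}$$

Repeating the cycle from $Q^hN^\circ$ gives a path of integer counts. Each step along it costs the rule $b^*(p_t)$ a regret of $\frac12\Phi_{ii}+O(t^{-2})$. Its coefficient of $\ln n$ is therefore half the left side of (4.4), and tends to $(M-1)/2$ as $Q\to\infty$.

## 5. ESTIMATES THAT IGNORE ORDER

Call an estimate *order-blind* if its distribution, given the past outcomes, depends only on their counts. It may be randomized and may depend on the horizon. This class contains $p_t$, the add-constant rules, the Bayes estimates for all exchangeable priors, and the random perturbations of the counts used in [11, 13].

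For outcomes $\alpha<\beta$ and $L>1$, the *pairwise market* $X^{\alpha\beta}$ has $a_\alpha=(L,1)$, $a_\beta=(1,L)$, and $a_i=(1,1)$ otherwise. It is arbitrage-free and has dimension 1. For a given estimate, let $\bar R_n(X)$ be the largest expected regret of (1.3) in the market $X$ over all sequences of length $n$.

**Theorem 3.** *Let $M\ge3$ and $\sigma>0$. There are positive constants $Q,L,A,C$, depending only on $M$ and $\sigma$, such that every order-blind estimate satisfies, for all $n$,*

$$\bar R_n(X^0)+A\sum_{\alpha<\beta}\Big[\bar R_n(X^{\alpha\beta})-\tfrac12\ln n\Big]\ge\Big(\frac{M-1}2-\sigma\Big)\ln n-C. \tag{5.1}$$

*Remark.* Taking $\sigma=\frac14$ shows that every order-blind estimate has worst-case regret at least $(\frac12+c)\ln n-C$ in one of finitely many fixed two-stock markets, where $c=c(M)>0$. If the estimate achieves $(\frac12+o(1))\ln n$ in the pairwise markets, then its coefficient in $X^0$ is at least $\frac{M-1}2-\sigma$. This last statement is sharp. The rule $b^*(p_t)$ satisfies (4.1) in every market, and satisfies it with $M=2$ in the pairwise markets, where the other outcomes have no effect.

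*Proof.* We construct one current for each market, in such a way that the first-order gains from any departure of the estimate from $p_t$ cancel in total. The second-order gains will be outweighed by losses in the pairwise markets.

Choose $Q$ so that (4.4) exceeds $M-1-\sigma$. Repeat the cycle in both directions to obtain a path $\Gamma$ invariant under multiplication by $Q$. Let $\Gamma'$ be the ray through $N^\circ$. Join the points of $\Gamma$ and $\Gamma'$ with equal $|N|$ by segments. By convexity, the resulting strip lies in the regular cone of $X^0$, over a compact part of the open simplex.

Multiply the $i$th coordinate by $e^{\tau+\zeta_i}$, where $\tau$ is uniform on $[0,\ln Q]$ and the independent vector $\zeta$ has a smooth density supported near $0$. Define the field $J^0$ by requiring that $\int J^0\cdot\omega\,dN$ be the expected line integral of $\omega$ over the image of $\Gamma$, for every smooth compactly supported $\omega$. In the same way, the ray defines a radial field $J'$, and the oriented strip defines an antisymmetric matrix field $\psi$.

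These fields are smooth, since in logarithmic coordinates they are convolutions with a smooth density. Invariance under dilation makes $J^0$ and $J'$ homogeneous of degree $1-M$, and $\psi$ of degree $2-M$. The path is increasing and has no endpoints, so $J^0$ is a nonnegative current of flux 1. With the appropriate orientation, Stokes' theorem gives

$$J^0=J'+\operatorname{div}\psi,\qquad(\operatorname{div}\psi)_i=\sum_j\partial_j\psi_{ij}. \tag{5.2}$$

Let $\Phi^0$ be the envelope of $X^0$. If the support of $\zeta$ is small enough, all three fields are supported in its regular cone, and (4.4) gives

$$\tfrac12\,\mathcal I\Big(\sum_iJ^0_i\Phi^0_{ii}\Big)\ge\frac{M-1}2-\sigma. \tag{5.3}$$

Choose a current $\chi^2N$ as in Lemma 5, with $\chi>0$ on the supports of $J^0$ and $\psi$. Take $L$ so large that $1/L<N_\alpha/N_\beta<L$ for all pairs throughout the support of $\chi$. There the pairwise markets are regular, and up to a linear term their envelopes are

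$$\Phi^{\alpha\beta}=N_\alpha\ln N_\alpha+N_\beta\ln N_\beta-(N_\alpha+N_\beta)\ln(N_\alpha+N_\beta).$$

Put $\lambda^{\alpha\beta}=-(N_\alpha+N_\beta)\Phi^0_{\alpha\beta}$. Where all the markets are regular,

$$\Phi^0_{il}=\sum_{\alpha<\beta}\lambda^{\alpha\beta}\Phi^{\alpha\beta}_{il}, \tag{5.4}$$

because the two matrices agree off the diagonal and both annihilate $N$. Define

$$J^{\alpha\beta}=A_0\chi^2N-\operatorname{div}(\lambda^{\alpha\beta}\psi). \tag{5.5}$$

For large $A_0$ these are nonnegative currents. The second term has flux zero, by antisymmetry and the divergence theorem. Each $J^{\alpha\beta}$ therefore has flux $A=A_0\mathcal I(\chi^2)$.

Next, $\Phi^{\alpha\beta}_{ii}$ is the $i$th partial derivative of $\ln[N_\alpha N_\beta/(N_\alpha+N_\beta)]$. This function equals $\ln|N|+f$, with $f$ homogeneous of degree 0. For any current $J$, the field $fJ$ has equal fluxes through $|N|=1$ and $|N|=e$, so $\mathcal I(J\cdot\nabla f)=0$. Hence

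$$\mathcal I\Big(\sum_iJ_i^{\alpha\beta}\Phi^{\alpha\beta}_{ii}\Big)=A. \tag{5.6}$$

Let $\nu$ range over $0$ and the pairs $\alpha\beta$. We claim that

$$\sum_\nu\sum_iJ_i^\nu\Phi^\nu_{il}=0\qquad\text{for every }l. \tag{5.7}$$

Radial fields contribute nothing, by Lemma 1. For any antisymmetric $\varphi$, the symmetry of third derivatives gives

$$\sum_i(\operatorname{div}\varphi)_i\Phi_{il}=\sum_{i,j}\partial_j(\varphi_{ij}\Phi_{il}).$$

The left side of (5.7) is thus $\sum_{i,j}\partial_j[\psi_{ij}(\Phi^0_{il}-\sum\lambda^{\alpha\beta}\Phi^{\alpha\beta}_{il})]$, which vanishes by (5.4).

Now fix a lattice point $N$ with $t=|N|\ge t_0$, and put $p=N/t$. Suppose that the estimate there is $q$, and let $y^\nu(q)$ be the resulting payoff vector in market $\nu$. We show that

$$\Pi(N,q):=\sum_\nu\sum_i\bar J_i^\nu(N)\,[\ln y_i^\nu(q)-\ln y_i^\nu(p)]\le Ct^{-M-1}\quad\text{for all }q. \tag{5.8}$$

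Only points $p$ in a small neighborhood of the support of $\chi$ matter. Let

$$\Delta^2=\sum_{\alpha<\beta}|y^{\alpha\beta}(q)-y^{\alpha\beta}(p)|^2.$$

Then $\|q-p\|\le C\Delta$ in the Euclidean norm. Indeed, if some $y^{\alpha\beta}(q)$ is an endpoint of its payoff segment, then $\Delta\ge c$. Otherwise optimality gives $q_\alpha y_\beta^{\alpha\beta}(q)=q_\beta y_\alpha^{\alpha\beta}(q)$ for all pairs, which determines $q$ as a Lipschitz function of these payoffs.

By (2.11), the terms $A_0\chi^2N$ in (5.5) contribute at most $A_0(-ct\chi^2\Delta^2+Ct^{-M-1})$ to $\Pi$.

The remaining fields contribute only where $\chi^2\ge ct^{-M}$ and $p$ lies in a compact set of points regular for all the markets. There

$$\ln y_i^\nu(q)-\ln y_i^\nu(p)=t\sum_l\Phi^\nu_{il}(N)(q_l-p_l)+O(\|q-p\|^2).$$

For $q$ near $p$ this is Taylor's theorem, and for other $q$ it holds because the log payoffs are bounded. By (5.7) and (2.9), the remaining fields therefore contribute at most

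$$Ct^{1-M}\|q-p\|^2+Ct^{-M}\|q-p\|\le C\big(t\chi^2\Delta^2+t^{-M-1}\big),$$

with $C$ independent of $A_0$. Taking $A_0$ large proves (5.8).

Finally, apply (2.10) in each market $\nu$ with the current $J^\nu$, and add the inequalities. Because the estimate is order-blind, its distribution at $N$ is the same under all these random sequences. The last terms therefore add up to $\sum_N\mathbb E\,\Pi(N,q)$, which is bounded above by (5.8). Now (5.3) and (5.6) give (5.1). ∎

## 6. CONCLUDING REMARKS

The target $nW^*(p_n)$ depends on the past only through its counts. An estimate that is minimax for all the markets of Theorem 3 must nevertheless use the order of the past, and an arbitrarily slight preference for later days is enough.

Several points remain open. We have assumed strictly positive returns, and the constant in (3.2) may be large. In a market with arbitrage, (3.2) holds but need not be minimax. We do not know whether the term $\ln\ln n$ in the uniform bounds is necessary. Nor have we determined the best coefficient that an order-blind estimate can guarantee over all two-stock markets if it gives up optimality in the pairwise ones. For $M\ge3$ it is strictly greater than $1/2$ and at most $(M-1)/2$.
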